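# A Logarithmic Trade-off for the Lower-Bounded Knapsack Median, with Results on Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric lower-bounded knapsack median problem (LB knapsack median), each facility $i$ has a weight and its own lower bound $L_i$. The opened facilities must fit in a budget, each must serve at least $L_i$ clients, and the connection cost is to be minimized. The known algorithm meets an $\alpha$ fraction of each lower bound with a ratio of order $1/(1-\alpha)$.

We reduce this dependence exponentially. Our randomized polynomial-time algorithm respects the budget, connects at least $\lfloor\alpha L_i\rfloor$ clients to each opened facility, and has ratio $O(\log\frac{2}{1-\alpha})$. Under a partition matroid constraint, the order $1/(1-\alpha)$ is optimal unless P = NP. For the prize-collecting lower-bounded $k$-median, we obtain a constant ratio with no violation. We leave open whether the LB knapsack median has a constant ratio with no violation, and prove that this would give one for arbitrary constraints on the individual cluster sizes.

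**Keywords:** Knapsack median · Lower bounds · Approximation algorithm · Bi-criteria

## 1 Introduction

Lower bounds in facility location express that a service is viable, or a cluster anonymous, only if it has enough clients. They were introduced by Guha et al. [15] and Karger and Minkoff [18], whose bi-criteria algorithms meet a fraction of each bound. An approximation algorithm is called *true* if it violates no constraint. For a common lower bound, Svitkina [21] gave a true 448-approximation, and Ahmadian and Swamy [3] lowered the ratio to 82.6. Li [19] obtained ratio 4000 for general lower bounds.

Han, Hao, Wu and Zhang [16] added general lower bounds to the $k$-median and its generalizations. For $\alpha\in[0,1)$, they connect at least $\alpha L_i$ clients to each opened facility. Their ratio is $(17.46+\epsilon)\frac{1+\alpha}{1-\alpha}$ for the LB knapsack median, and it is also of order $1/(1-\alpha)$ for the prize-collecting lower-bounded $k$-median (PLB $k$-median). They observe that these ratios rise steeply as $\alpha$ approaches 1.

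For the plain lower-bounded $k$-median this rise can be avoided: Arutyunova and Schmidt [5] derive a true constant ratio from Li's algorithm by merging clusters. True constant ratios are also known for the knapsack version with a common lower bound [17]. Merging fails when weights and lower bounds both vary, because the lighter of two facilities may have the larger bound. To our knowledge, the order $1/(1-\alpha)$ has not been improved in that case.

We prove four results, all for metric connection costs and general lower bounds.

1. The LB knapsack median has a randomized $O(\log\frac2{1-\alpha})$-approximation that respects the budget and gives each opened facility at least $\lfloor\alpha L_i\rfloor$ clients (Theorem 1). In particular, if each facility may be one client short, the ratio is logarithmic in the largest lower bound.
2. The PLB $k$-median has a true constant-factor approximation (Theorem 2).
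3. With a partition matroid in place of the budget, the order $1/(1-\alpha)$ is NP-hard to improve (Theorem 3).
4. A true constant ratio for the LB knapsack median would give one for arbitrary constraints on the individual cluster sizes (Theorem 4). This includes the capacitated $k$-median, whose best known true ratio is $O(\log k)$ [2, 10].

The main algorithm lets a facility *borrow* missing clients. The price per client is the radius at which the facility sees about $1/(1-\alpha)$ times as many clients as it needs. We show that all loans can be repaid at three times their price, however the borrowers overlap. Capping distances at this price allows a tree embedding whose distortion depends only on $\alpha$. A four-sample exchange argument then places a facility near every client without exceeding the budget.

Several tools come from earlier work. The filtering and pairing steps follow [8, 9]. The embedding adapts the random partitions of [6, 12], and is a weighted relative of the local embeddings of [1]. Dynamic programming on trees is used for capacities in [2]. For the round-or-cut method, see [4, 7, 10].

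Section 2 treats the LB knapsack median. Section 3 treats the three related problems. Section 4 compares the guarantees.

## 2 The Lower-Bounded Knapsack Median Problem

Subsection 2.1 defines the problem and the objects used by the algorithm. Subsection 2.2 gives the algorithm and its analysis.

### 2.1 Preliminaries for the LB Knapsack Median

An instance has facilities $\mathcal F$, a set $\mathcal D$ of $n$ clients, a metric $c$ on $\mathcal F\cup\mathcal D$, weights $w_i\ge0$, integer lower bounds $L_i$, and a budget $B$. Points may be co-located. A solution opens a set $S$ with $w(S)\le B$ and connects every client to $S$, with at least $L_i$ clients at each $i\in S$. We may assume $1\le L_i\le n$ and $w_i\le B$, so any single facility gives a feasible solution.

Fix an optimal solution $(S^*,\sigma^*)$ of cost $OPT$, and let $x^*$ be the incidence vector of $\sigma^*$. For $\alpha\in[0,1]$, put
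$$K=\min\{n,\lceil 1/(1-\alpha)\rceil\},$$
with $K=n$ when $\alpha=1$.

Let $r_i$ be the average distance from $i$ to its $L_i$ nearest clients. Any set of at least $L_i$ clients has average distance at least $r_i$ from $i$. Hence, for $U\ge OPT$, the vector $x^*$ satisfies
$$x\ge0,\qquad \sum_i x_{ij}=1\ \ (j\in\mathcal D),\qquad \sum_{i,j}(c(i,j)+r_i)x_{ij}\le 2U. \tag{1}$$
The following objects are built from an arbitrary solution $x$ of (1).

**Sites.** Put $\rho_j=\sum_i(c(i,j)+r_i)x_{ij}$. Scan the clients by nondecreasing $\rho_j$, and make $j$ a *site* unless an earlier site is within $32\rho_j$ of it. Let $V$ be the set of sites, and suppose $|V|\ge2$.

Let $\pi(j)$ be a nearest site of client $j$, and let $n_v=|\pi^{-1}(v)|$. For a site $v$, let $\nu(v)$ be a nearest other site, and put
$$\ell_v=c(v,\nu(v)),\qquad G_v=\{i\in\mathcal F: c(i,v)+r_i<\ell_v/8\}.$$

**Pairs.** Scan the sites $u$ by nondecreasing $\ell_u$. Make $\{u,\nu(u)\}$ a *pair* if it is disjoint from all earlier pairs. Its *head* is $u$ and its *length* is $\ell_u$. For a pair $e$, let $a(e)$ be a site of $e$ with the smaller $n_v$. The *reserve* $i_e$ is a lightest facility of $G_{a(e)}$.

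**Lemma 1.** *The following statements hold.*

- *(a) $\sum_j c(j,\pi(j))\le64U$.*
- *(b) $\sum_{i\in G_v}x_{iv}\ge3/4$ for each site $v$.*
- *(c) If $i\in G_v$, then $v$ is the unique nearest site of $i$, and $L_i\le\frac43n_v$.*
- *(d) For each site $v$, some pair of length at most $\ell_v$ has both sites within $2\ell_v$ of $v$.*

*Proof.* We have $c(j,\pi(j))\le32\rho_j$, which gives (a). Also $\ell_v>32\rho_v$, so (b) is Markov's inequality.

Every point at distance less than $\ell_v/2$ from $v$ has $v$ as its unique nearest site. This applies to $i\in G_v$ and to all clients within $4r_i$ of $i$. There are at least $3L_i/4$ such clients, which gives (c).

For (d), the set $\{v,\nu(v)\}$ either is a pair or meets an earlier pair. ∎

**Random trees.** Let $\mu(v,r)$ be the sum of $n_u$ over the sites $u$ with $c(u,v)\le r$. The *loan price* at $v$ is
$$R_v=\min\{r:\mu(v,r)\ge2Kn_v\},$$
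or $\infty$ if no such $r$ exists. For each scale $\Delta=2^t$, $t\in\mathbb Z$, label the sites as follows.

- Call $v$ *tame* if $\mu(v,16\Delta)\le2K\mu(v,\Delta)$.
- Scan the tame sites by nonincreasing $\mu(\cdot,\Delta)$. Make a site a *center* unless an earlier center is within $2\Delta$.
- Order the centers by repeatedly drawing a remaining center $z$ with probability proportional to $\mu(z,\Delta)$. Independently draw $\theta$ uniformly from $[3\Delta,4\Delta]$.
- Label each site by the first center within distance $\theta$. If there is none, use a common blank label.

A *class* at scale $\Delta$ is a maximal set of sites whose labels agree at all scales at least $\Delta$. Once $\Delta\ge\operatorname{diam}V$ there is one class. Once $16\Delta$ is below the smallest distance between sites, all classes are singletons. Thus only polynomially many scales matter.

The classes form a tree $T$ under inclusion. Give the edge from a class $X$ to its parent $Y$ the length $\lambda(X)=(\operatorname{diam}Y-\operatorname{diam}X)/2$. The tree distance $d_T(u,v)$ is then the diameter of the smallest class containing $u$ and $v$. In particular, $d_T\ge c$.

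**Plans.** A *plan* $P$ for $T$ makes three choices at each site $v$.

- It selects at most one facility $i\in G_v$. If it selects one, then $v$ is *occupied*, $o_v=1$ and $\kappa_v=c(i,v)$. Otherwise $o_v=0$ and $\kappa_v=\ell_v$.
- It writes $L_i=t_v+b_v$ with nonnegative integers, meaning that $i$ receives $t_v$ clients and borrows $b_v$. Both numbers are 0 at an unoccupied site.
- It supplies $q_v\in\{0,\dots,n_v\}$ clients.

We require $\sum_vq_v=\sum_vt_v$. Let $w(P)$ be the weight of the selected facilities. With $0\cdot\infty=0$, put
$$\operatorname{val}(P)=\sum_vn_v\kappa_v+\sum_vb_vR_v+\sum_{X\ne V}\lambda(X)\Big|\sum_{v\in X}(q_v-t_v)\Big|. \tag{2}$$
The last sum is the least cost, under $d_T$, of sending the supplied clients to the receiving sites. A pair is *vacant* in $P$ if neither of its sites is occupied.

Set $\Lambda=10^5\lceil\log_2 2K\rceil U$, and let $m$ be the number of summands in (2). A plan is *admissible* if its summands, each rounded down to a multiple of $\Lambda/m$, total at most $\Lambda$. For $\Lambda=0$, admissible means value zero. Every plan of value at most $\Lambda$ is admissible, and every admissible plan has value at most $2\Lambda$.

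**The ellipsoid method.** We use the following standard fact [14, Chapter 6]. Suppose an oracle, given a point, either stops or returns a violated inequality whose encoding length is bounded by a fixed polynomial. After polynomially many calls, either the oracle has stopped or the returned inequalities are inconsistent.

### 2.2 Algorithm for the LB Knapsack Median

**Algorithm 1**

**Step 1 Search for a fractional assignment.**

For each $U\in\{0\}\cup\{2^tc(i,j):0\le t\le\lceil\log_2n\rceil\}$, run the ellipsoid method on $x$. Let $N$ bound its number of calls. If a query violates (1), return the violated constraint. Otherwise go to Step 2. At the end, output the cheapest solution found, or a single-facility solution if none was found.

**Step 2 Construct sites and trees.**

Construct the sites. If there is only one, connect all clients to the facility nearest to it and stop this run. Otherwise construct the pairs and $\lceil\log_2 2N\rceil$ independent random trees.

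**Step 3 Find a cut or a distribution of plans.**

Look for $\beta\in\mathbb R_{\ge0}^V$ and $\gamma\ge0$ such that every admissible plan $P$ of every sampled tree satisfies
$$\sum_v\beta_v\big(o_v(P)-\tfrac34\big)-\gamma\big(w(P)-B\big)\le-1. \tag{3}$$
If they exist, return to the ellipsoid method the inequality
$$\sum_v\beta_v\Big(\sum_{i\in G_v}x_{iv}-\tfrac34\Big)\le-1. \tag{4}$$
Otherwise find a distribution over admissible plans with
$$\mathbb E[w(P)]\le B,\qquad \mathbb E[o_v(P)]\ge\tfrac34\quad(v\in V), \tag{5}$$
and go to Step 4.

**Step 4 Construct a solution and stop this run.**

Until the final assignment, regard each client $j$ as located at $\pi(j)$.

**Step 4.1 Select facilities.** Take plans $P^0,\dots,P^3$ from the support of the distribution, and start with the facilities of $P^0$. Drop the facility at $a(e)$ whenever both sites of pair $e$ are occupied in $P^0$ and $e$ is vacant in at least one of $P^1,P^2,P^3$. Call the remaining set $S$. Let $Q$ consist of the reserves of the pairs vacant in $P^0$. By enumeration, choose the four plans so that $w(S\cup Q)\le B$.

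**Step 4.2 Connect clients.**

1. Route the clients supplied by $P^0$ optimally under $d_T$. Keep the connections to $S$, and call these clients *taken*.
2. Give each reserve $i_e\in Q$ as many untaken clients located in $e$ as possible, up to $L_{i_e}$.
3. Connect all other clients to their nearest facility of $S\cup Q$.
4. Close each reserve that is below its lower bound, and move its clients to the facility of $S$ nearest to that reserve.

**Step 4.3 Consolidate loans.** Call an opened facility *short* if it is below its lower bound. For a short $i\in G_v$, let $H_i$ be a set of $KL_i$ clients within $R_v$ of $v$, and put $R'_i=c(i,v)+R_v$. Start with an empty list of *debtors*, and process the short facilities by nondecreasing $R'_i$.

> **While** $i$ is short and some debtor $a$ has $H_a\cap H_i\neq\emptyset$, move one client from $a$ to $i$. If $a$ has no client to give, close it and remove it from the list instead.
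>
> If $i$ is still short afterwards, add it to the list.

Finally, compute a minimum-cost assignment of the original clients that gives each remaining facility $i$ at least $\lfloor\alpha L_i\rfloor$ clients.

**Theorem 1.** *For every rational $\alpha\in[0,1]$, which may be part of the input, Algorithm 1 runs in polynomial time. It opens facilities of total weight at most $B$ and connects at least $\lfloor\alpha L_i\rfloor$ clients to each opened facility $i$. With probability at least $1/2$, its cost is $O(\log 2K)\cdot OPT$, where $K=\min\{n,\lceil1/(1-\alpha)\rceil\}$.*

Repetition makes the failure probability exponentially small. The proof uses five more lemmas. The first shows that capped distances are stretched only logarithmically.

**Lemma 2.** *For all sites $u,v$, we have $\mathbb E[\min\{d_T(u,v),R_v\}]\le256\ln(2K)\,c(u,v)$.*

*Proof.* Let $\delta=c(u,v)>0$. For $\Delta\ge\delta$, let $p_\Delta$ be the probability that $u$ and $v$ get different labels at scale $\Delta$.

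List the centers within $4\Delta$ of $\{u,v\}$ as $z_1,\dots,z_s$, by nondecreasing distance to this set. If there are none, then $p_\Delta=0$. Put $\omega_h=\mu(z_h,\Delta)$ and $\Omega_h=\omega_1+\dots+\omega_h$.

If the labels differ, then the first center within $\theta$ of $\{u,v\}$ is within $\theta$ of exactly one of them. For this center to be $z_h$, the radius $\theta$ must lie between its two distances, and $z_h$ must come first among $z_1,\dots,z_h$. This has probability at most $(\delta/\Delta)\,\omega_h/\Omega_h$. For $h\ge2$, we have $\omega_h/\Omega_h\le\ln(\Omega_h/\Omega_{h-1})$.

The balls of radius $\Delta$ around the $z_h$ are disjoint and lie within $6\Delta$ of $v$. Since $z_1$ is tame,
$$\Omega_s\le\mu(v,6\Delta)\le\mu(z_1,16\Delta)\le2K\omega_1.$$
Therefore
$$p_\Delta\le\frac\delta\Delta(1+\ln2K). \tag{6}$$

Suppose now that $v$ is tame. Then some center within $2\Delta$ of $v$ has weight at least $\mu(v,\Delta)$. The centers within $2\Delta$ of $\{u,v\}$ form a prefix of the list. They are within $3\Delta$ of both sites, so they never separate them. Hence
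$$p_\Delta\le\frac\delta\Delta\ln\frac{\mu(v,8\Delta)}{\mu(v,\Delta)}. \tag{7}$$
Note that $v$ is tame whenever $16\Delta<R_v$, because then $\mu(v,16\Delta)<2Kn_v$.

Let $\Delta'$ be the smallest scale at least $\delta$ at which $u$ and $v$ share a class. If $16\Delta'<R_v$, then $v$ has a nonblank label at this scale, so $d_T(u,v)\le8\Delta'$. Otherwise $R_v\le16\Delta'$. Moreover, either $\Delta'<2\delta$ or the labels differ at scale $\Delta'/2\ge\delta$. Thus
$$\mathbb E[\min\{d_T(u,v),R_v\}]\le32\delta+\sum_{\Delta\ge\delta}\min\{32\Delta,R_v\}\,p_\Delta .$$

For the scales with $16\Delta<R_v$, use (7). All masses involved lie in $[n_v,2Kn_v)$, and the logarithms form three telescoping sums. These scales contribute at most $96\delta\ln2K$. For the other scales, (6) gives a geometric series with sum at most $32\delta(1+\ln2K)$. The total is at most $(64+128\ln2K)\delta\le256\ln(2K)\,\delta$. ∎

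**Lemma 3.** *Step 3 takes polynomial time. Any inequality (4) that it returns is violated by the current $x$, and its encoding length is polynomial in the size of the instance.*

*Proof.* Given $\beta$ and $\gamma$, the left side of (3) is a constant plus a sum of terms that each depend on one site. We maximize it over the admissible plans of a tree by dynamic programming.

For a class $X$, a state consists of the imbalance $\sum_{v\in X}(q_v-t_v)$ and the rounded value spent inside $X$. The imbalance lies in $[-2n,2n]$ by Lemma 1(c), and the rounded value has at most $m+1$ possibilities. We store the best objective for each state. Leaves are handled by enumeration. Children are combined one at a time, and the summand of each child's edge is determined by its imbalance. The root must have imbalance zero.

This is a separation oracle for (3). The ellipsoid method therefore finds either a vertex solution $(\beta,\gamma)$, or polynomially many plans whose inequalities have no nonnegative solution. In the second case, Farkas' lemma gives a distribution on these plans satisfying (5). In the first case, the encoding length of the vertex depends only on the coefficients of (3), and $x$ violates (4) by Lemma 1(b). ∎

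**Lemma 4.** *Let $U\ge OPT$. In each call, with probability at least $1-1/(2N)$, Step 3 returns no inequality violated by $x^*$.*

*Proof.* For a sampled tree, define a plan $P^*$ as follows. At each site $v$ with $S^*\cap G_v\ne\emptyset$, select the nearest facility of this set. Then $w(P^*)\le B$ and $o_v(P^*)\ge\sum_{i\in G_v}x^*_{iv}$.

Consider a client $j$ with $\pi(j)=v$ and $\sigma^*(j)=i$. If $i\in G_v$, then $\kappa_v\le c(i,v)$. Otherwise $\kappa_v\le\ell_v\le8(c(i,v)+r_i)$. In both cases,
$$\kappa_v\le8\big(c(j,v)+c(i,j)+r_i\big).$$
Summing over the clients gives $\sum_vn_v\kappa_v\le528U$.

For each selected $i\in G_v$, fix $L_i$ of its clients under $\sigma^*$. Such a client $j$ is supplied to $i$ if $d_T(\pi(j),v)\le R_v$. Otherwise $i$ borrows one client in its place. Since $v$ is the nearest site of $i$,
$$c(\pi(j),v)\le2c(i,\pi(j))\le2c(i,j)+2c(j,\pi(j)).$$
These distances total at most $130U$. By Lemma 2,
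$$\mathbb E[\operatorname{val}(P^*)]\le528U+130\cdot256\ln(2K)\,U\le\Lambda/2.$$

So $P^*$ is admissible with probability at least $1/2$ for each tree. It is admissible for some sampled tree with probability at least $1-1/(2N)$. In that event, (3) for $P^*$ implies (4) for $x^*$. ∎

**Lemma 5.** *Some choice of four plans in Step 4.1 satisfies $w(S\cup Q)\le B$.*

*Proof.* Draw the four plans independently. By (5), a pair $e$ is vacant with some probability $\xi\le1/4$, and both its sites are occupied with probability at least $1/2$.

We add weight $w_{i_e}$ with probability $\xi$. We drop a facility of $G_{a(e)}$, whose weight is at least $w_{i_e}$, with probability at least
$$\tfrac12\big(1-(1-\xi)^3\big)\ge\tfrac32\xi(1-\xi)\ge\xi.$$
Hence $\mathbb E[w(S\cup Q)]\le\mathbb E[w(P^0)]\le B$. ∎

**Lemma 6.** *The final assignment in Step 4.3 exists and costs at most $48\Lambda+64U$.*

*Proof.* We first measure costs with the clients located at their sites.

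*Step 4.2.* For a pair $e$ with head $u$, put $g_e=n_{a(e)}\ell_u\le n_u\ell_u$. If $e$ is vacant in a plan, then $n_u\ell_u$ is a summand of (2). So the $g_e$ of the vacant pairs of an admissible plan total at most $2\Lambda$.

Let $C$ be the connection cost of the taken clients. Write $b_i$ for the loan of $i\in S$ in $P^0$. Since $L_i\,c(i,v)\le\frac43n_v\kappa_v$ for a selected $i\in G_v$,
$$C+\sum_{i\in S}b_iR'_i\le\tfrac43\operatorname{val}(P^0)\le3\Lambda. \tag{8}$$
Here $R'_i=c(i,v)+R_v$ for every $i\in S\cap G_v$. In particular, item 1 costs at most $3\Lambda$.

A reserve $i_e$ is within $\frac98\ell_u$ of both sites of $e$. Item 2 therefore costs at most $\frac43n_{a(e)}\cdot\frac98\ell_u=\frac32g_e$ per vacant pair, and at most $3\Lambda$ in total.

Dropping facilities raises $\sum_vn_v\kappa_v$ by at most $g_e$ per affected pair. Each such pair is vacant in one of three admissible plans, so the new sum is at most $8\Lambda$. Every pair has a facility of $S\cup Q$ at one of its sites. By Lemma 1(d), every site $v$ is then within $3\kappa_v$ of $S\cup Q$. So item 3 costs at most $24\Lambda$.

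Suppose that item 4 closes a reserve $i_e$ with lower bound $L$. The pair $e$ holds at least $2n_{a(e)}\ge3L/2$ clients, and fewer than $L$ of them are untaken. Thus more than $L/2$ are taken. If their total cost is $C_e$, one of them pays at most $2C_e/L$, and so
$$c(i_e,S)\le\tfrac98\ell_u+2C_e/L.$$
Moving fewer than $L$ clients costs at most $\frac32g_e+2C_e$. Item 4 therefore costs at most $9\Lambda$, and Step 4.2 costs at most $39\Lambda$.

*Step 4.3.* A short facility $i\in G_v$ belongs to $S$ and lacks at most $b_i$ clients. Then $b_i>0$, so $R_v<\infty$. The set $H_i$ exists because $2Kn_v\ge KL_i$, and it lies within $R'_i$ of $i$.

Only debtors lose clients, so $i$ receives at most $b_i$ of them. A move from $a$ to $i$ costs at most
$$c(a,i)\le R'_a+R'_i\le2R'_i.$$
By (8), all moves cost at most $6\Lambda$. Each move also replaces a missing client priced at $R'_i$ by one priced at $R'_a\le R'_i$. Hence the final shortages $b'_a$ of the debtors satisfy $\sum_ab'_aR'_a\le3\Lambda$. No other opened facility is short.

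The sets $H_a$ of the debtors are pairwise disjoint. Let every client of $H_a$ transfer a fraction $b'_a/(KL_a)\le1/K$ of itself to $a$. This costs at most $3\Lambda$. Every facility retains at least a $1-1/K$ fraction of its load, and each debtor gains $b'_a$. So every opened facility $i$ has fractional load at least $(1-1/K)L_i$.

If $K<n$, this load is at least $\alpha L_i$. If $K=n$, every $R_v$ is infinite, so no facility was short to begin with. Returning the clients to their original positions adds at most $64U$. By integrality of minimum-cost flows, there is an integral assignment with lower bounds $\lfloor\alpha L_i\rfloor$ and cost at most $48\Lambda+64U$. ∎

*Proof of Theorem 1.* The running time and the two constraints follow from Lemmas 3, 5 and 6.

One of the guesses satisfies $OPT\le U\le2\,OPT$. By Lemma 4, with probability at least $1/2$, every inequality returned in that run is satisfied by $x^*$. The run must then stop in Step 2 or Step 4.

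If it stops in Step 2 with the single site $v$, the cost is at most
$$\sum_j\big(c(j,v)+c(v,\sigma^*(j))\big)\le129U.$$
Otherwise Lemma 6 bounds the cost by $O(\log2K)\cdot U$. ∎

## 3 Related Lower-Bounded Problems

Subsection 3.1 removes the dependence on $\alpha$ for the PLB $k$-median. Subsection 3.2 shows that it cannot be reduced for matroids. Subsection 3.3 shows what removing it for the knapsack version would entail.

### 3.1 The Prize-Collecting Lower-Bounded $k$-median Problem

Here at most $k$ facilities may be opened, and a client $j$ may pay a penalty $p_j$ instead of being connected. Only connected clients count towards the lower bounds.

We use two known algorithms.

- Wang et al. [23] give a $(2+\sqrt3+\epsilon)$-approximation for metric $k$-facility location with penalties.
- Mahdian and Pál [20] give a constant-factor approximation for metric universal facility location. There each facility has a nondecreasing, possibly infinite, cost as a function of its load.

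The reduction to a transportation problem follows Li [19]. We must additionally handle clients whose penalties are too small to pay for moving them.

**Algorithm 2**

**Step 1 Construct sites.**

Run the algorithm of [23] with opening costs $L_ir_i$. Scan its facilities by nondecreasing $r_i$, and make $i$ a site unless an earlier site is within $8r_i$. If there is at most one site, open it with its $L_i$ nearest clients, give all other clients their cheaper option, and stop. Otherwise define $V$, $\pi$, $\ell_v$ and the pairs as in Subsection 2.1.

The *pool* of a site $v$ consists of those of its $L_v$ nearest clients that are at distance less than $\ell_v/2$. Write its size as $L_v-m_v$.

**Step 2 Solve a transportation problem.**

A *local choice* at $v$ opens at most one facility $i$ with $c(i,v)<\ell_v/4$. Put $\kappa_v=c(i,v)$, or $\kappa_v=\ell_v$ if none is opened. The choice has three kinds of cost.

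- Each of the $L_i$ places at $i$ is filled by a distinct client $j\in\pi^{-1}(v)$ at cost $c(i,j)$, or by an import at cost $c(i,v)$.
- Other clients $j\in\pi^{-1}(v)$ may be exported at cost $c(j,v)$.
- The site pays $\sum_{j\in\pi^{-1}(v)}\min\{p_j,\kappa_v\}$.

Using [20], approximately minimize the cost of the local choices plus the cost of shipping exports between sites to meet all imports. Let $S$ be the opened facilities, and call the clients filling their places *taken*.

**Step 3 Construct a solution.**

Consider each pair $\{u,u'\}$ whose head $u$ has $c(u,S)>3\ell_u$. Let $L=\min\{L_u,L_{u'}\}$, and let $\tau$ be the number of taken clients in the two pools.

- **Case 1.** If $\tau\le L/2$ and $m_u\le L/4$, open $u$. Fill it with untaken clients, first from its own pool and then from that of $u'$.
- **Case 2.** If $\tau\le L/2$ and $m_u>L/4$, open $u'$ and fill it with untaken clients of the two pools.
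- **Case 3.** If $\tau>L/2$, provisionally open a site of the pair with lower bound $L$.

Connect or penalize every remaining client, whichever is cheaper. Finally, close each provisional facility that is short, and move its clients to the facility of $S$ nearest to $u$.

**Theorem 2.** *Algorithm 2 is a true constant-factor approximation algorithm for the metric PLB $k$-median with general lower bounds.*

*Proof. Step 1.* The opening costs of an optimal solution total at most its connection cost. So the solution from [23] costs at most $8\,OPT$. If it connects $t$ clients to $i$ at cost $C_i$, then $tr_i\le L_ir_i+C_i$. Moving these clients by $8r_i$ shows that
$$\sum_j\min\{p_j,c(j,V)\}\le72\,OPT,\qquad\sum_{v\in V}L_vr_v\le8\,OPT. \tag{9}$$
This settles the case $|V|\le1$. Otherwise the pools are disjoint, and $\ell_v>8r_v$ gives
$$m_v\ell_v\le2L_vr_v,\qquad m_v<L_v/4. \tag{10}$$

*Step 2.* At each site $v$, keep the nearest facility $i$ of the optimal solution, if it is at distance less than $\ell_v/4$, together with $L_i$ of its clients. Consider a client $j\in\pi^{-1}(v)$. If the optimal solution penalizes it, then $\min\{p_j,\kappa_v\}\le p_j$. If it is connected to $i'$, then $\kappa_v\le4c(v,i')$, so
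$$\min\{p_j,\kappa_v\}\le4\min\{p_j,c(j,v)\}+4c(i',j).$$
Suppose that $j$ fills a place of a facility $i'$ kept at a site $u\ne v$. Then $c(j,u)\ge c(u,v)/2\ge2c(i',u)$, and therefore
$$c(j,v)+c(v,u)+c(u,i')\le\tfrac72c(j,u)\le7c(i',j).$$
So the problem in Step 2 has a solution of cost $O(OPT)$.

To solve it, let $g_v(z)$ be the least cost of a local choice whose exports minus imports are at least $z$. This nondecreasing function is computed by minimum-cost flows. Place $n$ unit demands at each site $v$, together with a facility whose cost at load $y$ is $g_v(y-n)-g_v(-n)$. A load vector prescribes net exports $y_v-n$. The least cost of assigning the demands equals the least cost of shipping these net exports, and surplus exports may stay unused.

The algorithm of [20] thus finds a solution of cost $O(OPT)$. By the triangle inequality, the connection cost of the taken clients is also $O(OPT)$.

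*Step 3.* Consider a treated pair, and put $d=c(u,S)>3\ell_u$. Neither site has opened a facility in Step 2. Both pools lie within $\frac32\ell_u$ of both sites, so each taken client in them pays at least $d/2\ge\frac32\ell_u$. Let $C_e$ be the total paid by these clients.

In Case 1, the pools have at least $L_u-m_u+\frac34L-\tau\ge L_u$ untaken clients. By (10), filling $u$ costs at most
$$L_ur_u+\tfrac32\ell_u(m_u+\tau)\le4L_ur_u+C_e.$$

In Case 2, (10) forces $L=L_{u'}$. The pools have at least $\frac32L-\tau\ge L$ untaken clients. Filling $u'$ costs at most $\frac32L\ell_u\le6m_u\ell_u\le12L_ur_u$.

In Case 3, closing the provisional facility costs at most $L(\ell_u+d)\le\frac83\tau d\le6C_e$.

Before these closures, the pairing property of Lemma 1(d) puts an opened facility within $5\kappa_v$ of every site $v$. So each remaining client $j\in\pi^{-1}(v)$ pays at most $\min\{p_j,c(j,v)\}+5\min\{p_j,\kappa_v\}$. By (9) and Step 2, all these costs sum to $O(OPT)$.

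Every remaining facility meets its lower bound. There is at most one per site, and $|V|\le k$. ∎

### 3.2 The Lower-Bounded Matroid Median Problem

Now the opened set must be independent in a matroid. The method of [16] solves an instance with opening costs and afterwards only closes facilities. With Swamy's 8-approximation [22] as its subroutine, it has ratio $8\frac{1+\alpha}{1-\alpha}$ here. This order is optimal.

**Theorem 3.** *There is a constant $\gamma_0>0$ such that, for every fixed $\alpha\in[0.995,1)$, the following task is NP-hard for partition matroids. Find an independent set of facilities and an assignment that gives each opened facility at least $\lfloor\alpha L_i\rfloor$ clients, at cost at most $\frac{\gamma_0}{1-\alpha}OPT$.*

*Proof.* Take a 3CNF formula with $m$ clauses in which each variable occurs five times. For some $\delta>0$, it is NP-hard to decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses [13].

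We build a graph in the manner of graph balancing [11]. Each clause is a vertex with requirement 1. A literal with $t$ occurrences is a vertex with requirement $t$. It is joined to each of its clauses by a *light* edge, which has value 1 at both ends. It is joined to its negation by a *heavy* edge, which has value $t$ at this end.

Put $M=\lfloor1/(1-\alpha)\rfloor\ge200$. Replace each vertex by a gadget with one anchor location and one location per incident edge. A gadget thus has at most 7 locations, and each holds $M$ clients. Distinct locations are at distance 1 within a gadget and at distance $M$ otherwise. The facilities are as follows.

- The anchor of a vertex with requirement $t$ has one facility with lower bound $M+30t$.
- The location of an edge of value $y$ has an ordinary facility with lower bound $M$, and a *claim* with lower bound $M-30y$.

The matroid allows at most one of the two claims of each edge.

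Suppose that the formula is satisfiable. True literals claim their heavy edge, false literals claim all their light edges, and each clause claims an edge to a true literal. Open all anchors, and open ordinary facilities at the remaining locations. The claims release exactly the clients that the anchors need. So $OPT\le30(m+3m)=120m$.

Now take any solution as in the statement. Call a gadget *bad* if its opened claims have total value below its requirement. If some location of a bad gadget has no opened facility, the clients there pay at least $M$. Otherwise its $s\le7$ locations serve at least $\alpha(sM+30)-s>sM$ clients, so some client comes from another gadget and pays $M$. Each payment is counted at most twice. The cost is therefore at least $M/2$ per bad gadget.

Set a literal true if it claims its heavy edge, and complete this assignment arbitrarily. A violated clause either is bad or claims an edge to a false literal, which is then bad. Each bad gadget accounts for at most five clauses. In the second case of the gap, the cost is thus at least $\delta mM/10$. Since $1/(1-\alpha)\le2M$, any $\gamma_0<\delta/2400$ distinguishes the two cases. ∎

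### 3.3 The Size-Constrained Knapsack Median Problem

Here each facility $i$ has an arbitrary table $\omega_i:\{0,\dots,n\}\to\mathbb Z_{\ge0}\cup\{\infty\}$. We seek a cheapest assignment whose loads $t_i$ satisfy $\sum_i\omega_i(t_i)\le B$. This covers hard capacities, simultaneous lower and upper bounds, and parity constraints, each under a cardinality or knapsack budget. The LB knapsack median is a special case, and it is already as hard as the general one.

**Theorem 4.** *Let $\rho\ge1$ and $\eta\in(0,1]$ be constants. A true $\rho$-approximation algorithm for the metric LB knapsack median yields a true $(1+\eta)\rho$-approximation algorithm for feasible instances of the metric size-constrained knapsack median.*

*Proof.* Guess $U$ with $OPT\le U\le2\,OPT$, as in Algorithm 1. To cover $OPT=0$, also try a value $U>0$ for which $\rho U$ is below every positive distance. Put $h=\eta U/(2n)$ and $M=\lceil4\rho n/\eta\rceil+1$.

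Attach a new point $\hat\imath$ to each facility $i$ by an edge of length $h$, and place $M$ dummy clients there. Replace $i$ by facilities $(i,t)$ at $\hat\imath$, one for each $t$ with $\omega_i(t)<\infty$. Facility $(i,t)$ has
$$\text{lower bound } M+t\qquad\text{and weight }\ \omega_i(t)+(B+1)(n-t).$$
The new budget is $B+(B+1)(n|\mathcal F|-n)$.

An optimal original solution gives a feasible solution of cost at most $OPT+nh\le2U$. So the $\rho$-approximate solution costs less than $Mh$, and it opens a facility at every $\hat\imath$. Since $M>n$, there are too few clients to open more than one at any point.

Let $(i,t_i)$ be the opened facilities. Counting clients gives $\sum_it_i\le n$, while the budget gives
$$\sum_i\omega_i(t_i)\le B-(B+1)\Big(n-\sum_it_i\Big).$$
Hence $\sum_it_i=n$ and $\sum_i\omega_i(t_i)\le B$, and each load is exactly $M+t_i$.

If a dummy client of $\hat\imath$ is served elsewhere, then $\hat\imath$ serves some client other than its own dummies. Exchanging these two clients does not increase the cost. After repeating this, all dummies are served at home, and the original clients have loads $t_i$. Their cost in the original metric is at most $\rho(OPT+\eta U/2)$. This is at most $(1+\eta)\rho\,OPT$ if $OPT>0$, and it forces cost zero if $OPT=0$. ∎

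## 4 Performance Comparison of the Algorithms

The table shows how the ratios depend on $\alpha$ for general lower bounds.

| Problem | Method of [16] | This paper |
|---|---|---|
| PLB $k$-median | $O(\frac1{1-\alpha})$ | $O(1)$, with no violation |
| LB knapsack median | $O(\frac1{1-\alpha})$ | $O(\log\frac2{1-\alpha})$, randomized, with loads at least $\lfloor\alpha L_i\rfloor$ |
| LB matroid median | $O(\frac1{1-\alpha})$ | $\Omega(\frac1{1-\alpha})$ unless P = NP |

Two special cases of Theorem 1 are worth recording. With $L=\max_iL_i$ and $\alpha=1-1/L$, every opened facility is at most one client short and the ratio is $O(\log2L)$. For the same requirement, the bound of [16] is linear in $L$. With $\alpha=1$, we get a true $O(\log n)$-approximation, which is the order that a direct tree embedding gives.

Theorem 1 has two limitations. First, it rounds $\alpha L_i$ down, whereas [16] does not. If every $L_i\ge2/(1-\alpha)$, running it with $(1+\alpha)/2$ removes this difference. Second, its constant is very large, so the improvement is asymptotic and the earlier bound is numerically smaller for moderate $\alpha$.

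We have not obtained a true constant ratio for the LB knapsack median. By Theorem 4, such a ratio exists if and only if it exists for the general size-constrained knapsack median.

## References

1. Abraham, I., Bartal, Y., Neiman, O.: Local embeddings of metric spaces. In: STOC (2007)
2. Adamczyk, M., Byrka, J., Marcinkowski, J., Meesum, S.M., Włodarczyk, M.: Constant-factor FPT approximation for capacitated $k$-median. In: ESA (2019)
3. Ahmadian, S., Swamy, C.: Improved approximation guarantees for lower-bounded facility location. In: WAOA 2012, pp. 257–271 (2013)
4. An, H.-C., Singh, M., Svensson, O.: LP-based algorithms for capacitated facility location. SIAM J. Comput. **46**(1) (2017)
5. Arutyunova, A., Schmidt, M.: Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. In: STACS (2021)
6. Călinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. **34**(2) (2005)
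7. Chakrabarty, D., Negahbani, M.: Generalized center problems with outliers. ACM Trans. Algorithms **15**(3) (2019)
8. Charikar, M., Guha, S., Tardos, É., Shmoys, D.B.: A constant-factor approximation algorithm for the $k$-median problem. J. Comput. Syst. Sci. **65**(1), 129–149 (2002)
9. Charikar, M., Li, S.: A dependent LP-rounding approach for the $k$-median problem. In: ICALP (2012)
10. Dai, H., Li, S.: Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348 (2026)
11. Ebenlendr, T., Krčál, M., Sgall, J.: Graph balancing: a special case of scheduling unrelated parallel machines. Algorithmica **68**(1) (2014)
12. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69**(3) (2004)
13. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4) (1998)
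14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
15. Guha, S., Meyerson, A., Munagala, K.: Hierarchical placement and network design problems. In: FOCS, pp. 603–612 (2000)
16. Han, L., Hao, C., Wu, C., Zhang, Z.: Approximation algorithms for the lower-bounded $k$-median and its generalizations. In: COCOON, pp. 627–639 (2020)
17. Han, L., Hao, C., Wu, C., Zhang, Z.: Approximation algorithms for the lower-bounded knapsack median problem. In: AAIM, pp. 119–130 (2020)
18. Karger, D.R., Minkoff, M.: Building Steiner trees with incomplete global knowledge. In: FOCS, pp. 613–623 (2000)
19. Li, S.: On facility location with general lower bounds. In: SODA, pp. 2279–2290 (2019)
20. Mahdian, M., Pál, M.: Universal facility location. In: ESA (2003)
21. Svitkina, Z.: Lower-bounded facility location. ACM Trans. Algorithms **6**(4), Article 69 (2010)
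22. Swamy, C.: Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Trans. Algorithms **12**(4) (2016)
23. Wang, Y., Xu, D., Du, D., Wu, C.: An approximation algorithm for $k$-facility location problem with linear penalties using local search scheme. J. Comb. Optim. **36**(1), 264–279 (2018)
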